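# WHAT FUNCTIONAL GENERALIZED SLICED INVERSE REGRESSION ESTIMATES IN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

We determine the asymptotic behavior of functional generalized sliced inverse regression (f-GSIR) when the predictor is Gaussian, the nested kernel is Gaussian, and the response depends on finitely many linear indices. In such models the central class is trivial and the population f-GSIR operator does not exist. We show that, below an explicit threshold, the estimated predictors converge nonetheless. Their limits solve an inverse regression problem in which the indices are replaced by complex Gaussian variables, whose law depends on the eigenvalue decay of the random function. The threshold is sharp in the linear model. When the slope is a principal direction, the limiting correlation between the first estimated predictor and the true one is positive below the threshold and jumps to zero above it. The failure occurs when the signal is strong.

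*Key words and phrases.* Functional data, phase transition, regression operator, reproducing kernel Hilbert space, sufficient dimension reduction, total positivity.

## 1. Introduction.

Linear sufficient dimension reduction for a random function $X$ postulates that

$$Y\perp\!\!\!\perp X\mid U,\qquad U=(\langle b_1,X\rangle,\dots,\langle b_q,X\rangle)^{\mathsf T}\tag{1}$$

[see Li (1991), Ferré and Yao (2003)]. Building on Lee, Li and Chiaromonte (2013), Li and Song (2017) replaced the indices by members of a reproducing kernel Hilbert space (RKHS) nested over the space in which $X$ lives. Their estimator, f-GSIR, takes the leading eigenfunctions of

$$\hat M=\hat R\hat R^*,\qquad \hat R=(\hat\Sigma_{XX}+\varepsilon_nI)^{-1}\hat\Sigma_{XY}.\tag{2}$$

Since (1) is the model that f-GSIR generalizes, it is natural to ask what these eigenfunctions converge to when (1) holds.

The existing theory does not say. The rate of Li and Song (2017, Theorem 5) and its improvement by Choi, Tang and Li (2026) both require $\Sigma_{XY}=\Sigma_{XX}^{1+r}S$ for some $r>0$ and bounded $S$. Range conditions of this kind are known to be restrictive [Klebanov, Schuster and Sullivan (2020)], and for a Gaussian kernel and predictor they are incompatible with (1). Mollenhauer and Koltai (2020) and Li, Meunier, Mollenhauer and Gretton (2022) studied $\hat R$ without a range condition and proved convergence in norms weaker than the RKHS norm. The eigenproblem (2), however, is posed in the RKHS norm, in which $\hat R$ diverges. Its solutions are decided by the manner of that divergence, about which those results are silent. A related discrepancy between RKHS and $L_2$ norms was noted for Koopman operators by Kostic et al. (2023).

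In this paper, we compute the divergent term. When the eigenvalues of $X$ decay as $j^{-a}$ and an explicit number $\tau$ is less than 1, the eigenvalues of $\hat M$ grow as $\varepsilon_n^{-1/(2a)}$ times a slowly varying factor, and the eigenfunctions have limits that we identify. In the linear model this breaks down as soon as $\tau>1$. For instance, let $X$ be Brownian motion, let $Y$ be its second principal component plus normal noise, and use the default bandwidths of Li and Song (2017). If $X$ explains at most 26% of the variance of $Y$, the first f-GSIR predictor has limiting correlation above 0.98 with the true predictor. If $X$ explains at least 27%, the limiting correlation is zero, and the same holds for the $k$th predictor for every fixed $k$.

Section 2 sets up the model and introduces the complex indices. Section 3 gives the limit of f-GSIR, and Section 4 describes what happens beyond the threshold. Section 5 discusses the scope of the results. All proofs are in the Appendix.

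## 2. Index models and nested Gaussian spaces.

Let $\mathcal H$ be a separable Hilbert space, and let $\mathfrak M_X$ be the RKHS of $\kappa_X(x,x')=\exp(-\gamma\|x-x'\|^2_{\mathcal H})$. Let $Y$ take values in a Polish space, and let $\mathfrak M_Y$ be a separable RKHS with a measurable kernel satisfying $\kappa_Y(y,y)\le1$. Both kernels are fixed. The operators $\Sigma_{XX}$ and $\Sigma_{XY}$ represent the forms $\operatorname{cov}[f(X),f'(X)]$ and $\operatorname{cov}[f(X),g(Y)]$. Hats denote their empirical versions from $n$ independent, fully observed pairs. The following is assumed throughout.

**ASSUMPTION 1.** $X$ is a centered Gaussian element of $\mathcal H$ whose covariance operator is injective, with eigenvalues $c_j$ and orthonormal eigenvectors $\phi_j$. Model (1) holds with linearly independent $b_1,\dots,b_q$ and $q<\dim\mathcal H$.

We write $a_n\prec b_n$ if $a_n/b_n\to0$ and $a_n\preceq b_n$ if $a_n/b_n$ is bounded. We always take $n^{-1/2}\prec\varepsilon_n\prec1$, the range considered by Li and Song (2017). Let $(\hat\lambda_k,\hat f_k)$ be the eigenpairs of $\hat M$ in decreasing order, with $\|\hat f_k\|_{\mathfrak M_X}=1$, and put

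$$\hat h_k=\hat\lambda_k^{1/2}\Big(\hat f_k-\int\hat f_k\,dP_X\Big)\in L_2(P_X).$$

Define $A:\mathfrak M_Y\to L_2(P_X)$ and the link functions $m_g$ by $Ag=E[g(Y)\mid X]=m_g(U)$.

The central class consists of the members of $\mathfrak M_X$ that are measurable with respect to the smallest sufficient $\sigma$-field. The next observation is a variant of the fact that a Gaussian RKHS contains no nonzero constants [see Minh (2010)].

**PROPOSITION 1.** *The only member of $\mathfrak M_X$ that is almost surely a function of $U$ is 0, so the central class is $\{0\}$. Moreover, $\operatorname{ran}(\Sigma_{XY})\cap\operatorname{ran}(\Sigma_{XX})=\{0\}$.*

To describe the actual target of f-GSIR, let $\rho_j\in(0,1)$ solve $\rho_j/(1-\rho_j)^2=2\gamma c_j$, and put

$$\alpha_j(s)=\frac{c_j(1-\rho_j)(\rho_j^{-s}+1)}{2(1-\rho_j^{1-s})},\qquad \beta_j(s)=\frac{c_j(1-\rho_j)(\rho_j^{-s}-1)}{2(1+\rho_j^{1-s})}.$$

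Both are strictly increasing in $s\in[0,1)$ and bounded in $j$. They satisfy $\alpha_j(0)=c_j$, $\beta_j(0)=0$ and $\beta_j(1)=1/(8\gamma)$. Let $\alpha(s)$ be the $q\times q$ matrix with entries $\sum_j\alpha_j(s)\langle b_k,\phi_j\rangle\langle b_l,\phi_j\rangle$, and define $\beta(s)$ likewise. Finally, let

$$\theta=\sup\Big\{s<1:\sum_jc_j^{2-2s}<\infty\Big\}\in[1/2,1].$$

**DEFINITION 1.** For $\theta<1$, the *complex index* is $Z=Z_1+iZ_2\in\mathbb C^q$, where $Z_1\sim N(0,\alpha(\theta))$ and $Z_2\sim N(0,\beta(\theta))$ are independent.

With 0 in place of $\theta$, $Z$ would have the law of $U$. The actual value of $\theta$ is fixed by the tail of the spectrum of $X$, even if the corresponding principal components are independent of $Y$.

## 3. The limit of f-GSIR.

We need a condition on the predictor and a condition on the link functions.

**ASSUMPTION 2.** $c_j\sim cj^{-a}$ for some $c>0$ and $a>1$. Thus $\theta=1-1/(2a)$.

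**ASSUMPTION 3.** Each $m_g$ extends to an entire function on $\mathbb C^q$. There are a constant $C$ and a positive definite matrix $W$ such that

$$|m_g(u+iu')|\le C\|g\|_{\mathfrak M_Y}\exp(2u'^{\mathsf T}Wu'),\qquad u,u'\in\mathbb R^q.$$

Let $\tau(s)$ be the largest eigenvalue of $\Theta(s)=8W^{1/2}\beta(s)W^{1/2}$, and write $\tau=\tau(\theta)$.

**EXAMPLE 1.** Let $Y=F(U+e,e')$, where $F$ is measurable, $e\sim N(0,\sigma^2I_q)$, and $X,e,e'$ are independent. This covers probit, censored and transformation models. Here $m_g$ is the convolution of the density of $e$ with a function bounded by $\|g\|$. Hence Assumption 3 holds with $W=I_q/(4\sigma^2)$.

**EXAMPLE 2.** Consider the linear model with scalar or functional response,

$$Y=\sum_{k=1}^qU_ky_k+e,\qquad\kappa_Y(y,y')=\exp(-\gamma_Y\|y-y'\|^2).\tag{3}$$

The $y_k$ are linearly independent elements of a separable Hilbert space, and $e\sim N(0,\Lambda)$ is independent of $X$. A Gaussian integral shows that $g\mapsto m_g$ is a partial isometry onto the RKHS of a positive multiple of

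$$\exp\{-(u-u')^{\mathsf T}W(u-u')\},\qquad W_{kl}=\gamma_Y\langle y_k,(I+4\gamma_Y\Lambda)^{-1}y_l\rangle.\tag{4}$$

Continuing this kernel to the point $(z,\bar z)$ gives Assumption 3. Under model (3), $W$ always denotes this matrix.

Our first main result identifies the limit.

**THEOREM 1.** *Suppose Assumptions 1 through 3 hold and $\tau<1$. Then*

$$\langle g,\Gamma g\rangle_{\mathfrak M_Y}=E\big|m_g(Z)-Em_g(Z)\big|^2$$

*defines a compact operator $\Gamma$. Let $(\lambda_k,g_k)$ be its eigenpairs with $\lambda_k>0$, in decreasing order, and let $h_k=m_{g_k}(U)-Em_{g_k}(U)$.*

1. *There is a function $L$, slowly varying at 0 and depending only on $\gamma$ and $P_X$, such that*
$$\hat\lambda_k\big/\{\varepsilon_n^{-1/(2a)}L(\varepsilon_n)\}\xrightarrow{P}\lambda_k.$$
2. *If $\lambda_k$ is simple, then $\min_\pm\|\hat h_k\pm h_k\|_{L_2(P_X)}\xrightarrow{P}0$.*
3. *Each $h_k$ is nonzero. If $\kappa_Y$ is characteristic, then $h_1,h_2,\dots$ generate the central $\sigma$-field up to null sets.*

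Thus f-GSIR ranks transformations of $Y$ by the variance of their regression functions, evaluated at the complex index. In the single-index linear model the limit is explicit. For $q=1$ we write $b=b_1$, $w=W$ and $\sigma_U^2=\operatorname{var}(U)$. Correlations involving $\hat f_k$ are taken over a new copy of $X$, with the sample held fixed.

**COROLLARY 1.** *Suppose Assumption 2 and model (3) hold with $q=1$ and $\tau<1$. Then $\lambda_1$ is simple and*

$$h_1\propto U\exp(-w_0U^2),\qquad w_0=\frac{2w}{1+\sqrt{(1-\tau)\{1+8w\alpha(\theta)\}}}.$$

*Consequently,*

$$|\operatorname{corr}(\hat f_1(X),U)|\xrightarrow{P}\left\{\frac{1+4w_0\sigma_U^2}{(1+2w_0\sigma_U^2)^2}\right\}^{3/4}.$$

The limit $h_1$ is not one-to-one in $U$, so it is not sufficient by itself. Since $w_0<2w$, the limiting correlation stays away from zero as $\tau\uparrow1$.

## 4. Beyond the threshold.

This section does not use Assumption 2, so it also applies to vector-valued predictors. The function $\tau(s)$ is continuous and strictly increasing on $[0,1]$, with $\tau(0)=0$. When $\tau>1$, let $s_*\in(0,\theta)$ be the solution of $\tau(s_*)=1$.

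**THEOREM 2.** *Suppose model (3) holds and $\tau>1$. Then, for every fixed $k$,*

$$\hat\lambda_k=\varepsilon_n^{s_*-1+o_P(1)},\qquad\|\hat h_k\|_{L_2(P_X)}\xrightarrow{P}0.$$

Hence the constant 1 in Theorem 1 is sharp, whatever the directions $b_1,\dots,b_q$. One might hope to recover the true predictor by rescaling $\hat h_k$. The next theorem excludes this.

**THEOREM 3.** *Suppose model (3) holds with $q=1$ and $\tau>1$, and $n^{-1/3}\preceq\varepsilon_n\prec1$. Fix $k$.*

1. *If $b$ is an eigenvector of the covariance operator of $X$, then*
$$\operatorname{corr}(\hat f_k(X),u(X))\xrightarrow{P}0\tag{5}$$
*for every nonzero odd function $u\in L_2(P_X)$. In particular, this holds for $u(X)=U$.*
2. *If $b$ is arbitrary, $2s_*<\theta$ and $\tau(2s_*)<2+4w\sigma_U^2$, then (5) holds for every nonconstant $u\in L_2(P_X)$. For fixed kernels, noise and direction $b/\|b\|$, these conditions hold whenever $\|b\|$ is sufficiently large.*

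The range of $\varepsilon_n$ includes the choice $n^{-1/4}$ that is optimal in the theory of Li and Song (2017).

**EXAMPLE 3.** Let $Y=U+e$ with $e\sim N(0,\sigma^2)$, and let $\mathsf R^2=\sigma_U^2/(\sigma_U^2+\sigma^2)$. The population values of the default bandwidths in Li and Song (2017, Section 6.6) are $\gamma=1/(4E\|X\|^2)$ and $\gamma_Y=1/(4\operatorname{var}Y)$. They give

$$\tau=\frac{2\beta(\theta)}{\sigma_U^2}\cdot\frac{\mathsf R^2}{2-\mathsf R^2}.$$

Let $X$ be Brownian motion in $L_2[0,1]$ and $b=\phi_2$. Then $\gamma=1/2$, $\theta=3/4$, $\rho_2\approx0.04138$ and $2\beta(\theta)/\sigma_U^2\approx6.540$. The threshold is at $\mathsf R^2\approx0.265$. Below it, $w_0\sigma_U^2<0.077$ and the limit in Corollary 1 exceeds 0.98. Above it, (5) holds.

If instead $X\sim N(0,I_p)$, then $\theta=1$ and every $b$ is an eigenvector. In this case (5) holds as soon as $\mathsf R^2>2/(p+1)$.

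The cause is the normalization of the eigenfunctions in $\mathfrak M_X$, which rewards roughness. The variant called GSIR-II by Choi, Tang and Li (2026) normalizes by the regularized variance. Up to scale, its predictors are $\hat R\tilde g_k$, where $\tilde g_k$ are the eigenfunctions of $\hat\Sigma_{YX}\hat R$. For comparison we record an elementary consequence of the $L_2$ consistency of $\hat R$.

**PROPOSITION 2.** *In operator norm and in probability, $\hat\Sigma_{YX}\hat R$ converges to the operator of the form $\operatorname{var}[m_g(U)]$. If $g$ is the eigenfunction for a simple positive $k$th eigenvalue of this operator, then $\hat R\tilde g_k\to m_g(U)$ in $L_2(P_X)$ in probability, up to sign and centering.*

## 5. Conclusions.

In Gaussian index models, the behavior of f-GSIR is governed by the divergence of the regularized regression operator. Below a threshold, the divergence is common to all transformations of $Y$ and leaves a well-defined target. Above it, in the linear model, increasingly oscillatory transformations take over. Normalizing by the variance removes the threshold.

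Our results concern fully observed curves, fixed bandwidths and vanishing regularization. They do not quantify how large $n$ must be for the transition to be visible. We have not treated $\tau=1$, or $\tau<1$ with $\theta=1$. For a slope that is not a principal direction, Theorem 2 holds throughout $\tau>1$, but we have proved (5) only under the stronger conditions in part 2 of Theorem 3.

## APPENDIX: PROOFS

We write $\varepsilon=\varepsilon_n$ and complexify Hilbert spaces when convenient. Constants $C$ may change from line to line. Let $J:\mathfrak M_X\to L_2(P_X)$ be the inclusion, $\Pi$ the centering projection in $L_2(P_X)$, and $T=JJ^*$ the integral operator of $\kappa_X$. Then $\Sigma_{XX}=J^*\Pi J$ and $\Sigma_{XY}=J^*\Pi A$. Both $J$ and $A$ have Hilbert–Schmidt norm at most 1.

### A.1. Powers of the kernel operator.

Let $x_j=\langle x,\phi_j\rangle$, $\omega_j=-\log\rho_j$ and $S_j=(1+\rho_j)/(1-\rho_j)$. In $L_2(N(0,c_j))$, the kernel $\exp\{-\gamma(x_j-x_j')^2\}$ has eigenvalues $(1-\rho_j)\rho_j^k$, $k\ge0$, and orthonormal eigenbasis

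$$\psi_{jk}(x)=S_j^{1/4}e^{-(S_j-1)x_j^2/(4c_j)}\,\mathrm{He}_k\big(x_j\sqrt{S_j/c_j}\big)/\sqrt{k!}$$

[Rasmussen and Williams (2006), Section 4.3.1]. The generating function of the Hermite polynomials gives, for complex $t_j$,

$$\sum_k\langle e^{it_jx_j},\psi_{jk}\rangle\frac{z^k}{\sqrt{k!}}=(1-\rho_j^2)^{1/4}\exp\Big\{\frac{\rho_jz^2}2+it_jz\sqrt{c_j(1-\rho_j^2)}-\frac{c_j(1-\rho_j)t_j^2}2\Big\}.\tag{6}$$

In particular $\sum_j(1-\langle1,\psi_{j0}\rangle)<\infty$. Hence the products $\prod_j\psi_{jk_j}$, with finitely many $k_j\ne0$, converge in $L_2(P_X)$ and form an orthonormal eigenbasis of $T$. So $T$ is injective, and $T=\|T\|e^{-H}$, where $H$ has eigenvalues $\sum_jk_j\omega_j$.

For $t$ in the complexification of $\mathcal H$, let $e_t(x)=\exp(i\sum_jt_jx_j)$, and put

$$r_z(t,u)=\exp\Big\{-\tfrac12\sum_j\alpha_j(z)(t_j-\bar u_j)^2+\tfrac12\sum_j\beta_j(z)(t_j+\bar u_j)^2\Big\}.$$

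This is analytic in $0<\operatorname{Re}z<1$. In one dimension, the identity below is a form of the classical description of Hermite and Gaussian spaces by norms over the complex plane [van Eijndhoven and Meyers (1990), Steinwart, Hush and Scovel (2006)].

**LEMMA 1.** *For $0\le\operatorname{Re}z<\theta$, in the sense of quadratic forms,*

$$\langle e^{zH}e_t,e_u\rangle=\zeta(z)r_z(t,u),\qquad\zeta(z)=\prod_j\Big(\frac{1-\rho_j^2}{1-\rho_j^{2-2z}}\Big)^{1/2}.$$

*For $0\le\operatorname{Re}z\le s<1$, we have $|r_z(t,u)|^2\le r_s(t,t)r_s(u,u)$.*

**PROOF.** Let $F_k(p)$ be the coefficient of $z^k/\sqrt{k!}$ in $\exp(\rho z^2/2+pz)$. Mehler's formula states that, for $|\rho y|<1$,

$$\sum_ky^kF_k(p)F_k(p')=(1-\rho^2y^2)^{-1/2}\exp\Big\{\frac{ypp'+\rho y^2(p^2+p'^2)/2}{1-\rho^2y^2}\Big\}.$$

Apply this to (6) with $y=\rho_j^{-z}$, and collect the coefficients of $(t_j\pm\bar u_j)^2$. This gives the identity for a single coordinate, for all $0\le\operatorname{Re}z<1$. Now multiply over $j$. For $\operatorname{Re}z<\theta$, the passage to infinitely many factors is justified by monotone convergence when $z$ is real and $t=u$, and then by the Cauchy–Schwarz inequality in general.

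For a single coordinate, Cauchy–Schwarz gives $|r_z(t,u)|^2\le C\,r_{\operatorname{Re}z}(t,t)r_{\operatorname{Re}z}(u,u)$ with $C$ free of $t,u$. The exponents are homogeneous of degree 2, so scaling $(t,u)$ to infinity shows that $C$ can be replaced by 1. Multiply over $j$, and use the monotonicity of $\alpha_j$ and $\beta_j$. □

### A.2. Ridge identities.

Put $\ell=\log(\|T\|/\varepsilon)$ and $p(y)=e^y/(1+e^y)$. Define the forms

$$P_\varepsilon(h,h')=\langle\varepsilon(T+\varepsilon)^{-1}h,h'\rangle=\langle p(H-\ell)h,h'\rangle,$$
$$Q_\varepsilon(h,h')=\langle\varepsilon T(T+\varepsilon)^{-2}h,h'\rangle=\langle p'(H-\ell)h,h'\rangle,$$

and abbreviate $P_\varepsilon(h,h)$ and $Q_\varepsilon(h,h)$ by $P_\varepsilon(h)$ and $Q_\varepsilon(h)$.

The function $f_h=(\Sigma_{XX}+\varepsilon)^{-1}J^*\Pi h$ minimizes $\|h-c-Jf\|^2+\varepsilon\|f\|^2$ jointly with an intercept $c$. For fixed $c$, the minimizer is $J^*(T+\varepsilon)^{-1}(h-c)$ and the minimum is $P_\varepsilon(h-c)$. The optimal intercept is therefore $c_\varepsilon(h)=P_\varepsilon(h,1)/P_\varepsilon(1)$. For $0\le s\le1$ and $f\in\mathfrak M_X$, we obtain

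$$\varepsilon\|f_h\|^2=Q_\varepsilon(h-c_\varepsilon(h)),\tag{7}$$
$$\|\Pi(h-Jf_h)\|^2+\varepsilon\|f_h\|^2\le P_\varepsilon(h)\le e^{-s\ell}\|e^{sH/2}h\|^2,\tag{8}$$
$$\varepsilon|\langle f,f_h\rangle|=|\langle\Pi Jf,\Pi(h-Jf_h)\rangle|\le\|\Pi Jf\|P_\varepsilon(h)^{1/2}.\tag{9}$$

The equality in (9) is the normal equation.

Let $R=(\Sigma_{XX}+\varepsilon)^{-1}\Sigma_{XY}$, so that $Rg=f_{Ag}$. With $T_c=\Pi T\Pi$, we have $\Pi JR=T_c(T_c+\varepsilon)^{-1}\Pi A$. Also $\hat h_k=\Pi J\hat R\hat g_k$, where $\hat g_k$ is a unit eigenvector of $\hat R^*\hat R$ for $\hat\lambda_k$.

**LEMMA 2.** $\eta_n:=\|\hat R-R\|=O_P(\varepsilon^{-1}n^{-1/2})$.

**PROOF.** The operator $(\hat\Sigma_{XX}+\varepsilon)(\hat R-R)$ is the difference between the sample and population cross-covariances of $\kappa_X(\cdot,X)$ and $\kappa_Y(\cdot,Y)-R^*\kappa_X(\cdot,X)$. The first element has norm 1. The second has total variance at most $2+2\|\Pi JR\|^2_{\rm HS}\le4$. The difference is therefore $O_P(n^{-1/2})$, uniformly in $\varepsilon$. □

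**PROOF OF PROPOSITION 1.** Choose a nonzero $y\in\operatorname{span}(\phi_1,\dots,\phi_{q+1})$ orthogonal to every $b_k$. The measure $P_X$ has full support and is equivalent to its translates along $y$. Hence a continuous $f$ that is almost surely a function of $U$ satisfies $f(x+ty)=f(x)$ for all $x$ and $t$. Members of $\mathfrak M_X$ are uniform limits of finite combinations of kernels, so they vanish at infinity. Thus $f=0$.

If $\Sigma_{XY}g=\Sigma_{XX}f$, then $Jf-Ag$ is constant because $J^*$ is injective. So again $f=0$. □

**PROOF OF PROPOSITION 2.** Since $A$ is compact and $T_c$ is injective on centered functions, $\|\Pi JR-\Pi A\|\to0$. By (8), $\|R\|\le\varepsilon^{-1/2}$. With Lemma 2 this gives $\hat\Sigma_{YX}\hat R=A^*\Pi JR+o_P(1)=A^*\Pi A+o_P(1)$. The second assertion follows from the continuity of simple eigenvectors. □

### A.3. Proofs for Section 3.

The next proof adapts the integral-equation argument of Wirsing (1961) for mean values of multiplicative functions.

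**LEMMA 3.** *Under Assumption 2, there is $N_\varepsilon$, equal to $\varepsilon^\theta$ times a slowly varying function, with the following property. If $F$ is continuous and $|F(y)|\le C\min(e^{s_1y},e^{s_2y})$ for some $s_1<\theta<s_2$, then*

$$\langle F(H-\ell)1,1\rangle/N_\varepsilon\to\int_{\mathbb R}F(y)e^{-\theta y}\,dy.$$

**PROOF.** Let $\nu$ be $e^{\theta y}$ times the spectral measure of $H$ at the function 1. Its Laplace transform at $r>0$ is $\zeta(\theta-r)$. Logarithmic differentiation gives

$$y\,\nu(dy)=(\mu*\nu)(dy),\qquad\mu=\sum_j\sum_{k\ge1}\omega_j\rho_j^{k/a}\delta_{2k\omega_j}.$$

The terms with $k\ge2$ have finite total mass. Since $\rho_j\sim2\gamma cj^{-a}$, for each $\delta>0$ we have $\mu((y-\delta,y])\sim c'\delta y$ as $y\to\infty$, where $c'=(2\gamma c)^{1/a}/(4a)$. As $\mu$ vanishes near 0, also $\mu((y-\delta,y])\le C_\delta y$ for all $y\ge0$.

Let $V(\ell)=\int(\ell-y)_+\nu(dy)$. The identity

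$$\int_{(\ell-\delta,\ell]}y\,\nu(dy)=\int_{[0,\ell]}\mu((\ell-y-\delta,\ell-y])\,\nu(dy)\tag{10}$$

shows that $\nu((\ell-\delta,\ell])\le C_\delta V(\ell)/(\ell-\delta)$. Moreover, $\nu([0,\ell-\delta])\le V(\ell)/\delta$. Since $\delta$ may be arbitrarily large, $V'(\ell)=\nu([0,\ell])=o(V(\ell))$.

Bounded values of $\ell-y$ thus contribute $o(V(\ell))$ to the right side of (10). It follows that, for every $\delta>0$,

$$\nu((\ell-\delta,\ell])\sim\delta V_0(\ell),\qquad V_0(\ell)=c'V(\ell)/\ell.$$

Since $(\log V_0)'\to0$, the measures $\nu(\ell+\cdot)/V_0(\ell)$ converge vaguely to Lebesgue measure. For every $\delta>0$, their mass on $(k,k+1]$ is at most $C_\delta e^{\delta|k|}$, uniformly in $\ell\ge1$. The lemma follows with $N_\varepsilon=e^{-\theta\ell}V_0(\ell)$. □

**LEMMA 4.** *Let $\hat p(z)=\pi/\sin\pi z$. Under Assumption 2,*

$$P_\varepsilon(e_t,e_u)/N_\varepsilon\to\hat p(\theta)r_\theta(t,u),\qquad Q_\varepsilon(e_t,e_u)/N_\varepsilon\to\theta\hat p(\theta)r_\theta(t,u).$$

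*For $s\in(\theta,1)$, both ratios are bounded in modulus by $C\{r_s(t,t)r_s(u,u)\}^{1/2}$, uniformly in $t$, $u$ and small $\varepsilon$.*

**PROOF.** For $0<\operatorname{Re}z<1$, we have $\int p(y)e^{-zy}dy=\hat p(z)$. Fix $s_1\in(0,\theta)$. Laplace inversion and Lemma 1 give $P_\varepsilon(e_t,e_u)=\langle F(H-\ell)1,1\rangle$, where

$$F(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=s_1}\hat p(z)r_z(t,u)e^{zy}\,dz.$$

The function $\hat p$ decays exponentially along vertical lines. By the bound in Lemma 1, the contour can be moved to any line with $0<\operatorname{Re}z\le s$. Hence

$$|F(y)|\le C\{r_s(t,t)r_s(u,u)\}^{1/2}\min(e^{s_1y},e^{sy}).$$

Fourier inversion on the line $\operatorname{Re}z=\theta$ gives $\int F(y)e^{-\theta y}dy=\hat p(\theta)r_\theta(t,u)$. Apply Lemma 3 to $F$ and to its bound. For $Q_\varepsilon$, replace $\hat p(z)$ by $z\hat p(z)$. □

**PROOF OF THEOREM 1.** Choose $s\in(\theta,1)$ with $\tau(s)<1$. Then choose $\delta>0$ such that $\beta(s)<(8W+4\delta I)^{-1}$ and $4\delta\alpha(s)<I$. Write $m_g(u)e^{-\delta u^{\mathsf T}u}=\int e^{i\xi^{\mathsf T}u}F_g(\xi)\,d\xi$. In the Fourier integral defining $F_g$, shift $u$ by $-i(2W+\delta I)^{-1}\xi/2$. Assumption 3 gives

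$$|F_g(\xi)|\le C\|g\|\exp\{-\xi^{\mathsf T}(8W+4\delta I)^{-1}\xi\}.$$

With $\xi'\sim N(0,2\delta I)$ we obtain, for all $u\in\mathbb C^q$,

$$m_g(u)=E\int e^{i(\xi-i\xi')^{\mathsf T}u}F_g(\xi)\,d\xi.$$

This represents $Ag$ as a mixture of the functions $e_t$ with $t=\sum_k(\xi_k-i\xi_k')b_k$. By the choice of $\delta$, the quantity $r_s(t,t)^{1/2}=\exp\{\xi^{\mathsf T}\beta(s)\xi+\xi'^{\mathsf T}\alpha(s)\xi'\}$ is integrable against the bound on $F_g$ and the law of $\xi'$. For $y,y'\in\mathbb C^q$, the Gaussian moment generating function gives

$$r_\theta\Big(\sum_ky_kb_k,\sum_ky_k'b_k\Big)=E\big[e^{iy^{\mathsf T}Z}\,\overline{e^{iy'^{\mathsf T}Z}}\big].$$

Since $1=e_0$, Lemma 4 and dominated convergence yield

$$P_\varepsilon(Ag+c,Ag'+c')/N_\varepsilon\to\hat p(\theta)E\big[(m_g(Z)+c)\overline{(m_{g'}(Z)+c')}\big].$$

The convergence is uniform over bounded $g,g',c,c'$, because the bound on $F_g$ depends only on $\|g\|$. The same holds for $Q_\varepsilon$ with an extra factor $\theta$.

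In particular, $c_\varepsilon(Ag)\to Em_g(Z)$ uniformly on the unit ball. By (7),

$$\varepsilon R^*R/\{\theta\hat p(\theta)N_\varepsilon\}\to\Gamma$$

in operator norm, so $\Gamma$ is compact. By (8), $\|\Pi JR-\Pi A\|^2=O(N_\varepsilon)$. By Lemma 2, both convergences hold in probability with $\hat R$ in place of $R$. Parts 1 and 2 follow from the continuity of eigenvalues and simple eigenvectors.

The vector $Z$ has a positive density on $\mathbb C^q$. So $\Gamma g=0$ exactly when $m_g$ is constant, that is, $\ker\Gamma=\ker\Pi A$. Thus the $h_k$ are nonzero and span a dense subspace of $\operatorname{ran}(\Pi A)$. They are measurable with respect to every sufficient $\sigma$-field. Conversely, every $Ag$ is measurable with respect to $\mathcal G=\sigma(h_1,h_2,\dots)$, so the conditional laws of $Y$ given $X$ and given $\mathcal G$ have the same mean element. For a characteristic kernel these laws coincide, and $\mathcal G$ is sufficient. □

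**PROOF OF COROLLARY 1.** By (4), the formula $m_g(u)=\int e^{itu}G(t)e^{-t^2/(8w)}dt$ identifies $(\ker A)^\perp$ with $L_2(\mathbb R)$, up to a constant factor in the norm. Under this identification, $\Gamma$ is a multiple of the integral operator with kernel $k(t,t')-k(t,0)k(0,t')$, where

$$k(t,t')=\exp\Big\{-\frac{(1-\tau)(t+t')^2+(1+8w\alpha(\theta))(t-t')^2}{16w}\Big\}.$$

By Mehler's formula, $k$ has eigenvalues $\mu_j=\mu_0\varrho^j$ for some $\varrho\in(0,1)$. Its eigenfunctions $G_j$ are the Hermite functions with Gaussian factor

$$\exp\{-t^2\sqrt{(1-\tau)(1+8w\alpha(\theta))}/(8w)\}.$$

The rank-one term affects only even functions. Since $\sum_j\mu_jG_j(0)^2=k(0,0)=1$, an eigenvalue $\lambda\ge\mu_1$ of the even part would be less than $\mu_0$ and would solve

$$\sum_{j\ge0}\frac{\mu_{2j}G_{2j}(0)^2}{\mu_{2j}-\lambda}=0.$$

The left side increases on $[\mu_1,\mu_0)$. As $G_{2j}(0)^2\propto\binom{2j}j4^{-j}$, its value at $\mu_1$ is a positive multiple of

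$$\frac1{1-\varrho}-\sum_{j\ge1}\binom{2j}j\frac{4^{-j}\varrho^{2j-1}}{1-\varrho^{2j-1}}>\frac1{1-\varrho}\Big\{1-\sum_{j\ge1}\binom{2j}j\frac{4^{-j}}{2j-1}\Big\}=0.$$

So no such eigenvalue exists. The largest eigenvalue is therefore simple, with eigenfunction $G_1$. Taking the Fourier transform gives $h_1$, and the correlation is a Gaussian integral. □

### A.4. Proofs for Section 4.

**PROOF OF THEOREM 2.** Let $t(\xi)=\sum_k\{(2W)^{1/2}\xi\}_kb_k$. By (4), for $\xi\sim N(0,I_q)$,

$$AA^*=C\,E[e_{t(\xi)}\otimes e_{t(\xi)}].\tag{11}$$

The relation $Ag=E[e_{t(\xi)}G(\xi)]$ identifies $(\ker A)^\perp$ with $L_2(N(0,I_q))$, up to a constant factor in the norm.

*Upper bound.* For $s<s_*$, Lemma 1 gives

$$\|e^{sH/2}A\|_{\rm HS}^2=C\zeta(s)E\exp\{\xi^{\mathsf T}\Theta(s)\xi/2\}<\infty.$$

Hence, by (8),

$$\varepsilon\|R\|^2\le\sup_{\|g\|=1}P_\varepsilon(Ag)\le\varepsilon^{s_*+o(1)}.\tag{12}$$

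*Lower bound.* Let $\xi_0$ be a unit vector with $\Theta(s_*)\xi_0=\xi_0$, and let $\chi(s)=\xi_0^{\mathsf T}\Theta(s)\xi_0$. Then $\chi(s_*)=1$ and $\chi'(s_*)>0$. For large $y$, put

$$h^{(y)}=e^{-y^2/4}\int_{|\xi-y\xi_0|\le1/y}e_{t(\xi)}\,d\xi.$$

Then $h^{(y)}=Ag$ with $\|g\|^2\le Cy^{-q}$. For each fixed $s\in(0,\theta)$, Lemma 1 gives

$$\|e^{sH/2}h^{(y)}\|^2\asymp y^{-2q}\exp\{y^2(\chi(s)-1)/2\}.$$

Apply Chernoff's inequality with $s$ on either side of $s_*$. It shows that, under the normalized spectral measure of $e^{s_*H/2}h^{(y)}$, the ratio $H/y^2$ tends in probability to $\chi'(s_*)/2$.

Fix $\delta>0$, and define $y_i$ by $y_i^2\chi'(s_*)/2=(1+i\delta)\ell$ for $i=0,\dots,k$. After normalization, the vectors $e^{s_*H/2}h^{(y_i)}$ concentrate on disjoint spectral intervals inside $|H-\ell|\le(k+1)\delta\ell$. In particular, they are asymptotically orthonormal. Since $p'(y)\ge e^{-|y|}/4$, we get, for small $\varepsilon$,

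$$Q_\varepsilon(Ag)\ge C^{-1}\ell^{-q/2}e^{-s_*\ell-2(k+1)\delta\ell}\|g\|^2$$

on a subspace of dimension $k+1$. The linear constraint $c_\varepsilon(Ag)=0$ removes at most one dimension. By (7) and the min-max principle, the $k$th eigenvalue of $R^*R$ is at least $\varepsilon^{s_*-1+o(1)}$, since $\delta$ is arbitrary. Together with (12) and Lemma 2, this proves the first assertion.

*The predictors.* The elements $g$ whose function $G$ has compact support, together with $\ker A$, span a dense subspace of $\mathfrak M_Y$. For such $g$ and $s\in(s_*,\theta)$, Lemma 1 and (8) give $\|Rg\|^2=O(\varepsilon^{s-1})$. Therefore

$$|\langle\hat g_k,g\rangle|\le\|\hat Rg\|/\hat\lambda_k^{1/2}\xrightarrow{P}0.$$

Since $A$ is compact, $\|A\hat g_k\|\to0$ in probability. Finally, $\hat h_k=\Pi A\hat g_k+o_P(1)$ by (8), (12) and Lemma 2. □

For Theorem 3 we use a version of the oscillation theorem of Gantmacher and Krein [see Karlin (1968)].

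**LEMMA 5.** *Suppose all minors of a compact, symmetric, positive semidefinite matrix on $\ell_2$ are strictly positive. Then any linear combination of its first $r$ eigenvectors has fewer than $r$ sign changes.*

**PROOF.** The $r$th exterior power has positive entries, and the exterior product of the first $r$ eigenvectors belongs to its largest eigenvalue. By the Perron–Frobenius theorem, all ordered $r\times r$ determinants of these eigenvectors have the same strict sign. Suppose a combination alternates in sign at $r+1$ points, and adjoin it to the eigenvectors at those points. The resulting determinant is zero. But its expansion along the adjoined column consists of nonzero terms of one sign, a contradiction. □

**PROOF OF THEOREM 3.** Write $\hat g=\hat g_k$, $\hat\lambda=\hat\lambda_k$ and $\hat\sigma=\|\hat h_k\|$. Apply (9) with $h=A\hat g$ and $f=R\hat g$. By Theorem 2 and (12), $\|\Pi JR\hat g\|\ge\varepsilon^{s_*/2+o_P(1)}$. Since $\eta_n=O_P(\varepsilon^{1/2})$ and $s_*<1$, it follows that

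$$\hat\sigma\ge\varepsilon^{s_*/2+o_P(1)},\qquad\eta_n=o_P(\hat\sigma),\qquad\|R^*R-\hat R^*\hat R\|/\hat\lambda=o_P(\hat\sigma).\tag{13}$$

By passing to almost surely convergent subsequences, we may treat all $o_P$ terms as deterministic. We begin with part 2.

*Part 2.* Choose $s\in(2s_*,\theta)$ with $\beta(s)<\sigma_U^2/2+1/(4w)$. By density, it suffices to show that $\langle\hat h_k,e_t\rangle=o(\hat\sigma)$ for each real $t$. Put $g=A^*\Pi e_t$. By (11),

$$Ag=C\,E[\langle\Pi e_t,e_{yb}\rangle e_{yb}],\qquad y\sim N(0,2w).$$

Here $|\langle\Pi e_t,e_{yb}\rangle|\le C\exp(-\sigma_U^2y^2/2+C|y|)$ and $\|e^{sH/2}e_{yb}\|=C\exp(\beta(s)y^2)$. Thus $\|e^{sH/2}Ag\|<\infty$, and both $P_\varepsilon(Ag)$ and $P_\varepsilon(e_t)$ are $O(\varepsilon^s)$. By (9) and (13),

$$|\langle\hat g,g\rangle|=|\langle\hat R\hat g,\hat Rg\rangle|/\hat\lambda\le C\hat\sigma\varepsilon^{s/2}/(\varepsilon\hat\lambda)+o(\hat\sigma)=o(\hat\sigma).$$

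The map $h\mapsto\Pi Jf_h$ is self-adjoint. Applying (8) to $e_t$ therefore gives

$$\langle\hat h_k,e_t\rangle=\langle\hat g,g\rangle+O(\varepsilon^{s/2})+O(\eta_n)=o(\hat\sigma).$$

If $\|b\|\to\infty$ in a fixed direction, then $s_*\to0$ and $\beta(2s_*)/\sigma_U^2\to0$. This proves the last statement of part 2.

*Part 1.* We may assume that $b$ is a multiple of $\phi_j$. Write $\rho=\rho_j$ and $\omega=\omega_j$. The functions $\varphi_l=(-1)^l\psi_{j,2l+1}$, $l\ge0$, form an orthonormal basis of the odd functions of $U$. They lie in mutually orthogonal reducing subspaces of $H$. For $0\le s<\theta$,

$$0<\varepsilon d_l:=Q_\varepsilon(\varphi_l)\le P_\varepsilon(\varphi_l)\le Ce^{s(2l\omega-\ell)}.\tag{14}$$

The operator $A$ intertwines the reflections of $X$ and $Y$, and $c_\varepsilon$ vanishes on odd functions. Hence $R^*R$ preserves parity, and on odd functions it equals $A^*DA$, where $D=\operatorname{diag}(d_l)$. Let $K_{lm}=\langle AA^*\varphi_m,\varphi_l\rangle$.

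*Step 1: all minors of $K$ are positive.* By (6) and (11), the matrix of $AA^*$ in the basis $(\psi_{jk})_k$ has generating function

$$C\exp\{-(\mu-\rho)(z^2+z'^2)/2+\mu zz'\},\qquad\mu=\frac{c_j(1-\rho^2)}{(2w\|b\|^2)^{-1}+2c_j(1-\rho)}.$$

We have $\mu=\rho$ when $w\|b\|^2=\gamma$. Since $1<\tau\le w\|b\|^2/\gamma$, the number $\mu'=(\mu-\rho)/2$ is positive. Extracting the odd coefficients gives

$$K_{lm}=a_la_m\sum_i\binom li\binom mi\delta_i,\qquad a_l=\frac{\mu'^{\,l}\sqrt{(2l+1)!}}{l!},\quad\delta_i=\frac{C\mu^{2i+1}(i!)^2}{\mu'^{\,2i}(2i+1)!}.\tag{15}$$

Both $a_l$ and $\delta_l$ lie between $C^{-l-1}$ and $C^{l+1}$. The Pascal matrix has nonnegative minors [Karlin (1968)]. Those using its initial columns are positive multiples of Vandermonde determinants, so they are positive. The claim follows from the Cauchy–Binet formula.

*Step 2: the number $r$ of eigenvalues of $D^{1/2}KD^{1/2}$ that are at least $\hat\lambda/2$ is $o(\ell)$.* For $s'<s_*$, the finiteness of $\|e^{s'H/2}A\|_{\rm HS}$ gives $K_{ll}\le Ce^{-2l\omega s'}$. With (14),

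$$d_lK_{ll}\le C\varepsilon^{s'-1}e^{(s-s')(2l\omega-\ell)}.$$

Fix $\delta>0$. Use a fixed $s\in(s_*,\theta)$ when $2l\omega<(1-\delta)\ell$, and use $s=0$ when $2l\omega>(1+\delta)\ell$. If $s'$ is close enough to $s_*$, the sum of $d_lK_{ll}$ over these indices is $o(\hat\lambda)$. The min-max principle then gives $r\le\delta\ell/\omega+1$ for small $\varepsilon$.

*Step 3: reduction to a sequence with few sign changes.* Let $g'$ be the projection of $\hat g$ on the spectral subspace of $R^*R$ for $[\hat\lambda/2,\infty)$. By (13), both $g'-\hat g$ and $\hat\lambda(R^*R)^{-1}g'-g'$ have norm $o(\hat\sigma)$. Let $g$ be the odd part of $g'/\hat\sigma$, and write $Ag=\sum_lu_l\varphi_l$. The odd part of $\hat h_k/\hat\sigma$ is

$$\sum_lu_lT(T+\varepsilon)^{-1}\varphi_l+o(1).\tag{16}$$

It has norm at most 1, and its summands lie in fixed orthogonal subspaces. So it suffices to prove that $u_l\to0$ for each fixed $l$.

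Put $v=DA(R^*R)^{-1}g$, viewed as a sequence. Then $u=Kv$, and $v_l=d_l(u_l+o(1))/\hat\lambda$ uniformly in $l$. The sequence $D^{-1/2}v$ is a combination of the first $r$ eigenvectors of $D^{1/2}KD^{1/2}$. By Step 1 and Lemma 5, $v$ has at most $r$ sign changes.

Let $n_0=\lfloor\delta\ell\rfloor$ for a small fixed $\delta>0$. For $l\le n_0$, (14) gives $\|T(T+\varepsilon)^{-1}\varphi_l\|\ge1-P_\varepsilon(\varphi_l)\ge1/2$. Hence $|u_l|\le3$ for $l\le n_0$, by (16). Using (14) with $s\in(s_*,\theta)$, we obtain

$$\sum_{m\le n_0}2^ma_m|v_m|\le C^{n_0+1}\varepsilon^{s-s_*+o(1)}\to0,\tag{17}$$

provided $\delta$ is small enough.

*Step 4: a moment argument.* Let $B_i=\sum_m\binom mia_mv_m$. This series converges absolutely, because $\sum_mK_{im}|v_m|<\infty$. By (15),

$$u_l/a_l=\sum_{i\le l}\binom li\delta_iB_i.\tag{18}$$

Binomial inversion gives $|B_i|\le C^{i+1}$ for $i\le n_0$. By (17), restricting the sum in $B_i$ to $m>n_0$ changes it by $o(1)$, uniformly in $i$. The power $m^i$ is a combination of $\binom m0,\dots,\binom mi$ with coefficients in $[0,i^i]$. Therefore

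$$M_i:=\sum_{m>n_0}m^ia_mv_m\quad\text{satisfies}\quad|M_i|\le C^{i+1}i!,\qquad i\le n_0.$$

Choose a polynomial $\pi(m)=\prod_l(1-m/m_l)$, with at most $r$ factors and all $m_l>n_0$, such that $\pi(m)v_m$ does not change sign on $m>n_0$. Its coefficient of $m^l$ is at most $(r/n_0)^l/l!$ in modulus. Put $M_i^\pi=\sum_{m>n_0}m^i\pi(m)a_mv_m$. By Step 2, $r/n_0\to0$. Hence, for fixed $i$,

$$|M_i^\pi-M_i|\le\sum_{l=1}^r\Big(\frac r{n_0}\Big)^lC^{i+l+1}\frac{(i+l)!}{l!}\to0.$$

In particular, $M_{i+1}^\pi$ is bounded. Since the summands have one sign, $|M_i^\pi|\le|M_{i+1}^\pi|/n_0\to0$. Thus $M_i\to0$ for every $i$, and so $B_i\to0$ for every $i$. By (18), $u_l\to0$ for every $l$. □

## REFERENCES

Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37** 475–488.

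Karlin, S. (1968). *Total Positivity, Vol. I*. Stanford Univ. Press.

Klebanov, I., Schuster, I. and Sullivan, T. J. (2020). A rigorous theory of conditional mean embeddings. *SIAM J. Math. Data Sci.* **2** 583–606.

Kostic, V., Lounici, K., Novelli, P. and Pontil, M. (2023). Sharp spectral rates for Koopman operator learning. In *Advances in Neural Information Processing Systems* **36**.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *Ann. Statist.* **41** 221–249.

Li, B. and Song, J. (2017). Nonlinear sufficient dimension reduction for functional data. *Ann. Statist.* **45** 1059–1095.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711.

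Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.* **32** 307–338.

Mollenhauer, M. and Koltai, P. (2020). Nonparametric approximation of conditional expectation operators. arXiv:2012.12917.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* **52** 4635–4643.

van Eijndhoven, S. J. L. and Meyers, J. L. H. (1990). New orthogonality relations for the Hermite polynomials and related Hilbert spaces. *J. Math. Anal. Appl.* **146** 89–98.

Wirsing, E. (1961). Das asymptotische Verhalten von Summen über multiplikative Funktionen. *Math. Ann.* **143** 75–102.
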